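# Reaching the Condorcet Winner Under a Deadline: Farsighted Voters, a Random Seating and a Slowly Rising Bar

Claude

*Autonomous unpublished manuscript*

**Abstract.** A group that must agree by a deadline can let its members change their plurality ballots one at a time, and drop the candidates who fall behind. Bannikova et al. formalised this process as *Consensus Under a Deadline* (CUD). They assumed myopic voters and showed that the Condorcet winner may lose. We study farsighted voters, who know one another's preferences and play a subgame-perfect equilibrium. We make two changes to the protocol: the floor goes round a table whose seating is random and public, and the score needed to stay in the race rises more slowly.

We prove that a candidate who beats every rival by a fixed share of the $n$ voters is then elected in *every* equilibrium, for all but an exponentially small fraction of the seatings. The rankings of the candidates are otherwise unrestricted. The result holds for all initial ballots and all quotas up to unanimity. For $m$ candidates, $n$ need only be polylogarithmic in $m$, and a deadline of $8n$ ballot changes suffices. Under the same assumptions, $1+\log^*(m-1)$ plurality roll calls with elimination also elect the Condorcet winner. Finally, if ballots may be split into polynomially many shares, one fixed seating makes the protocol exactly Condorcet-consistent for a committee of any size.

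## 1 Introduction

We ask whether strategic voters who revise their ballots in public, with a deadline approaching, will agree on the right candidate. Our benchmark is the Condorcet winner, a candidate whom a majority prefers to each rival.

We start from the model of Bannikova, Dery, Obraztsova, Rabinovich and Rosenschein (2021). Each voter holds a plurality ballot and the tally is public. In each tick of the clock at most one ballot changes. A candidate remains a *possible winner* as long as his score clears a bar, which climbs to the required quota as the deadline nears. If nobody clears the bar, the group gets a default outcome that all voters rank last.

In that model, voters look one step ahead. Our voters look to the end of the process, and their preferences are common knowledge. Such a voter may support a candidate she dislikes in order to frighten later voters into supporting her favourite. We show that a random speaking order and a slow bar together prevent such tactics from defeating a clear Condorcet winner.

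### 1.1 Motivation

Consider a faculty that must fill a position before the budget year ends. Two wings each have a favourite, and a third candidate would beat either favourite in a direct vote. This third candidate has few first places, so he is the first to be threatened by the bar. Myopic members do not rescue him, because their own favourites are still in the race. By the time one wing sees that it will lose, he is gone.

Foresight is the obvious remedy, and Bannikova et al. name non-myopic voting as an important direction for further work. But foresight alone is not enough: with three candidates, backward induction in a plurality roll call can elect a Condorcet *loser* (Dean et al., 2018). The classical cures restructure the election, either into binary votes or into rounds that remove exactly one candidate each. We show that a running plurality tally and a rising bar can do the same job.

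### 1.2 Contributions

All results concern farsighted voters with complete information. The first two assume a public, uniformly random order and a Condorcet winner whose margins are a fixed share of a large electorate.

1. **A Condorcet theorem with no domain restriction** (Theorem 1 and Corollary 1). Under a sufficiently slow bar, every equilibrium elects the Condorcet winner with high probability. It is enough to slow the original bar by a factor of 12 for up to 64 candidates, and by $O(\log\log m)$ in general. A bar that starts more slowly and then speeds up needs only $8n$ ticks, which is optimal up to a constant factor. The theorem also tolerates some voters who follow arbitrary known scripts.
2. **Few rounds suffice** (Theorem 2). Repeated plurality roll calls elect the Condorcet winner with high probability in $1+\log^*(m-1)$ rounds. Five rounds handle 65,537 candidates. One-at-a-time elimination takes $m-1$ rounds.
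3. **An exact result for committees** (Theorem 3). If each member holds polynomially many seats, a fixed seating elects the Condorcet winner whenever one exists. No margin and no randomness are needed.

The idea is as follows. Suppose that the Condorcet winner $c$ would lose. Walk down the game tree, and make each voter who prefers $c$ to the prospective winner vote for $c$. In equilibrium, none of these votes can make $c$ the prospective winner. So we get a contradiction if they keep $c$ above the bar to the end.

The difficulty is that each such vote may replace the prospective winner by another rival, perhaps the very one whom the next speakers like. Thus $c$ need not collect half of the votes. In a random order with $k$ rivals, however, he collects more than a share $1/(\lceil\log_2k\rceil+2)$. A bar that $c$ and $k$ rivals all clear is at most a share $1/(k+1)$, which is never larger. So the bar removes rivals fast enough for $c$ to stay ahead of it.

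## 2 Related Work

### 2.1 Myopic voters

Iterative voting began with the convergence of myopic replies under plurality (Meir et al., 2010), and was extended to voters who are uncertain about the scores (Meir et al., 2014). Bannikova et al. (2021) added the deadline, the quota and the default. They proved convergence and bounds on the additive price of anarchy, and noted that their protocol is not Condorcet-consistent. Our ballots, default and stopping rule are theirs.

### 2.2 Farsighted voters

Simultaneous plurality elections have many equilibria (Myerson and Weber, 1993). Dominance arguments single out an outcome when voters largely agree about the worst candidates (Dhillon and Lockwood, 2004). For approval ballots, Laslier (2009) obtains the Condorcet winner in a static model of a large electorate.

When voters speak once, in turn, backward induction gives a definite outcome, but it can be a poor one. Desmedt and Elkind (2010) show that sequential plurality is not Condorcet-consistent. Xia and Conitzer (2010) and Dean et al. (2018) give stronger paradoxes. Elkind (2026) proves that a variant with restricted ballots is PSPACE-complete. Our proofs identify the equilibrium outcome without computing the strategies.

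### 2.3 Elimination procedures

Sophisticated voting on a binary agenda elects the Condorcet winner (Farquharson, 1969; McKelvey and Niemi, 1978; see Sloth, 1993, for roll calls). The closest work to ours is by Bag, Sabourian and Winter (2009). They show that repeated ballots which eliminate one candidate per round select from the top cycle in Markov equilibrium. They also show that standard rules lacking either feature fail to be Condorcet-consistent.

These results need no margin and no random order. They rest on the fact that removing the Condorcet winner has a single consequence, against which a majority unites. We keep the idea of a majority protecting its candidate, but that fact fails under a bar. Several candidates can drop out together, and ballots carry over from tick to tick, so the consequence of losing $c$ can change with every move.

### 2.4 Deadline

Kwiek (2014) studies supermajority voting between two alternatives when waiting is costly. Calcagno et al. (2014) show that asynchronous revisions before a deadline can select an equilibrium. Bhatt et al. (2026) design time-varying quorum rules for two alternatives. Our difficulty arises only with three or more candidates.

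## 3 Model

There are $n\ge2$ voters and a set $C^+$ of $m\ge2$ candidates. The set of outcomes is $C=C^+\cup\{\psi\}$, where $\psi$ is the default. Each voter has a strict ranking of $C$ with $\psi$ last. At all times she holds a ballot in $C^+$. The *score* of a candidate is the number of ballots for him.

The *quota* is an integer $\sigma\in(n/2,n]$, and the *deadline* is $\tau\ge\sigma$ ticks. We count elapsed ticks $u$, so $t=\tau-u$ ticks remain.

**Definition 1.** A *bar* is a function $\beta$ on $\{0,\dots,\tau\}$ with $\beta(0)=0$, $\beta(\tau)=\sigma$ and $\beta(u)-\beta(u-1)\in\{0,1\}$.

The rule of Bannikova et al. is the bar $\max\{0,\sigma-t\}$, which rises as late and as fast as possible.

A *seating* places the voters in seats $1,\dots,n$ round a table. It is announced before play begins. Voters take *turns* in the seat order $1,\dots,n,1,\dots$, and at her turn a voter either passes or changes her ballot.

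> **Game Protocol 1: round-table CUD.**
> *Input:* a bar $\beta$, a seating and initial ballots. Set $W_0=C^+$.
>
> For $u=1,\dots,\tau$:
> 1. Continue the sequence of turns until one voter changes her ballot, or all $n$ voters have passed during this tick.
> 2. Let $W_u$ consist of the members of $W_{u-1}$ whose score is at least $\beta(u)$.
> 3. If $W_u=\{w\}$, return $w$. If $W_u=\emptyset$, return $\psi$.

The members of $W_{u-1}$ are the *possible winners* during tick $u$. The protocol stops by the deadline because $\sigma>n/2$. A sole survivor is declared at once, and has time to complete the quota because $\sigma-\beta(u)\le\tau-u$. Step 1 replaces the original protocol's fresh lottery among the volunteers.

A voter is either *farsighted* or *scripted*. A scripted voter follows a commonly known deterministic strategy; she could be a myopic bot. The rankings and the set of scripted voters, which may be empty, are fixed before the seating is drawn. The farsighted voters know all rankings and play a subgame-perfect equilibrium.

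Define the *value* of a node of the game tree by backward induction. At a leaf, it is the outcome. At a scripted voter's node, it is the value of the prescribed child. At a farsighted voter's node, it is her favourite among the values of the children. Since rankings are strict, every subgame-perfect equilibrium produces the value of the root. We call this *the equilibrium outcome*.

**Example 1 (myopic voters).** Let $n=20k$, with the following rankings.

| Group | Size | Ranking |
|---|---|---|
| 1 | $9k$ | $a\succ c\succ b$ |
| 2 | $5k$ | $c\succ a\succ b$ |
| 3 | $6k$ | $b\succ c\succ a$ |

Candidate $c$ beats $a$ by $11k$ to $9k$, and beats $b$ by $14k$ to $6k$. Suppose that the initial ballots are truthful and the voters are lazy or proactive in the sense of Bannikova et al. Such a voter does not leave her favourite while he will remain a possible winner. So nobody moves before the tick that raises the bar to $5k+1$. In that tick Groups 1 and 3 still stay put, and $c$ drops out. This happens for every bar and every seating.

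### 3.1 Quality of CUD outcomes

**Definition 2.** Let $0<\delta\le\frac12$. A non-empty set $G\subseteq C^+$ is *$\delta$-dominant* if, for every $a\in C\setminus G$, at least $(\frac12+\delta)n$ farsighted voters rank all members of $G$ above $a$.

These majorities may be different for different $a$. If all voters are farsighted, a $\delta$-dominant singleton is a Condorcet winner who gets at least a share $\frac12+\delta$ against each rival. In Example 1, $\{c\}$ is then $\frac1{20}$-dominant. Larger sets cover some profiles with no Condorcet winner, such as a majority that is divided among several candidates of its own.

## 4 Theoretical Features of Farsighted CUD

Proofs are given in the appendix. Write
$$\lambda(k)=\lceil\log_2k\rceil+2,\qquad \Lambda=\lambda(m),\qquad \eta=n^2m^{6\Lambda}\exp\Big(8-\frac{\delta^2n}{32\Lambda^4}\Big).$$
For fixed $m$ and $\delta$, the quantity $\eta$ is exponentially small in $n$. For fixed $\delta$, it is small once $n$ exceeds a large enough multiple of $\log^6m$.

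**Definition 3.** A bar is *gentle* if $\beta(u)=0$ for all $u<n$, and each level $j$ with $1\le j\le n/2$ is taken by $\beta$ at least
$$K_j=\max\big\{12,\ 2\lceil\log_2\min\{\Lambda,n/j\}\rceil+6\big\}$$
times.

**Theorem 1.** *Let $G$ be $\delta$-dominant, and let the seating be uniformly random. With probability at least $1-\eta$, the equilibrium outcome of Protocol 1 belongs to $G$, simultaneously for all quotas, all gentle bars, all initial ballots and all scripts.*

In particular, if $G=\{c\}$ then $c$ is elected. Gentle bars are easy to describe and do not take long.

**Corollary 1.** *The conclusion of Theorem 1 applies to each of the following.*

1. *The rule that drops a candidate when his score is below $\sigma-t/K$ with $t$ ticks left, for any integer $K\ge\max\{12,2\lceil\log_2\Lambda\rceil+6\}$ and any $\tau\ge K\sigma+n$.*
2. *For any $\tau\ge8n$, a bar that depends only on $n$, $\sigma$ and $\tau$.*

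The original rule is the case $K=1$ of the formula in part 1. The value $K=12$ suffices for $m\le64$, and $K=16$ suffices for $m\le2^{30}$. A Condorcet winner may start with no ballots, and then needs $\sigma>n/2$ ticks to collect the quota. So the deadline in part 2 has the optimal order.

Theorem 1 follows from two lemmas. Fix $c\in G$, and call the other $m-1$ candidates *rivals*. For $a\in C\setminus G$, let $B_a$ be the set of voters who are scripted or who rank $a$ above some member of $G$. For a rival $a\in G$, put $B_a=B_\psi$. Then every rival $a$ satisfies
$$B_\psi\subseteq B_a,\qquad |B_a|\le(\tfrac12-\delta)n. \tag{1}$$

An *arc* is a sequence of at most $n$ consecutive seats. Let $I$ be an arc and $A$ a non-empty set of rivals. Define $Z(I,A)$ as the least number of seats that must be deleted from $I$ so that each remaining stretch of consecutive seats is occupied by a subset of a single $B_a$ with $a\in A$. Different stretches may use different rivals.

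The first lemma contains all the game theory that we need.

**Lemma 1.** *Suppose that the equilibrium outcome is not in $G$. Then there is a play of the game, with some turns marked as* steered, *such that:*

1. *its outcome is not in $G$;*
2. *after a steered turn, the mover's ballot is $c$;*
3. *if at most $n$ consecutive turns occupy the arc $I$, and $A$ contains every rival who is a possible winner at the first of them, then at least $Z(I,A)$ of them are steered.*

The second lemma says that a random seating forces many steered turns. Put $\varepsilon=2\delta/\Lambda^2$. Call a seating *mixed* if
$$Z(I,A)\ \ge\ |I|\Big(\frac1{\lambda(|A|)}+\varepsilon\Big)-\frac{\varepsilon n}4 \tag{2}$$
for every arc $I$, whenever $1\le|A|\le6\Lambda$ or $A$ is the set of all rivals.

**Lemma 2.** *A uniformly random seating is mixed with probability at least $1-\eta$.*

The same lemmas apply when the deadline is counted in rounds. Let $L_0=m-1$ and $L_j=\lceil\log_2L_{j-1}\rceil$, and let $r$ be the first index with $L_r=0$. Thus $r=1+\log^*(m-1)$.

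In a *repeated roll call*, all candidates are possible winners at the start. In round $j$ the voters cast public plurality ballots in seat order. A fixed deterministic rule then retains at most $L_j+1$ of the possible winners, including all those with more than $n/(L_j+2)$ votes in this round. For instance, it may retain exactly those candidates, or it may retain the top $L_j+1$. The procedure stops as in Step 3 of Protocol 1, at the latest after round $r$.

**Theorem 2.** *Let $G$ be $\delta$-dominant, and let the seating be uniformly random. With probability at least $1-\eta$, the equilibrium outcome of every repeated roll call belongs to $G$.*

For $m=65{,}537$, the successive shortlists have at most $17,5,3,2,1$ members. For $m=3$, the theorem covers ordinary plurality with a runoff, conducted by roll call. It does not hold for all seatings.

**Example 2 (a sorted seating).** Take the profile of Example 1, with farsighted voters seated in the order of the groups. In the first round, retain exactly the candidates with at least $T=\lfloor20k/3\rfloor+1$ votes. Consecutive movers with the same ranking act as one player in the backward induction.

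Let Group 1 cast $T-5k$ votes for $a$ and the rest for its worst candidate, $b$. If any member of Group 2 does not vote for $a$, then Group 3 can make its favourite $b$ the sole survivor. If all of Group 2 votes for $a$, then $a$ survives and $c$ cannot, and $a$ wins any runoff against $b$. So Group 2 votes for $a$. Group 1 thus secures its favourite, and $c$ loses for every $k$.

Finally, consider a committee of $N$ members, where $N$ may be small. Give each member $w$ seats, each carrying its own ballot, and run Protocol 1 with $n=Nw$.

**Theorem 3.** *For all $N$ and $m$ there are a number $w=O(N^2m\log^5m)$ and a fixed allocation of $w$ seats to each member with the following property. If all members are farsighted, then for every profile with a Condorcet winner, every quota, every gentle bar and all initial ballots, the equilibrium outcome is the Condorcet winner.*

## 5 Discussion

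With myopic voters, a rising bar removes compromise candidates early. With farsighted voters in a random order, a slowly rising bar protects a clear Condorcet winner. It limits the number of rivals who can be used as threats, and this is what allows him to gather support.

The assumptions are substantial. Preferences and the seating are common knowledge. The constants in $\eta$ make Theorems 1 and 2 statements about large electorates, and the allocation in Theorem 3 is obtained by the probabilistic method. Also, a designer who may choose any mechanism has other fast options, such as handing each vote of a binary agenda to a random subcommittee. Our results show that no such structure is needed: an anonymous and neutral threshold on a single tally is enough.

**Future work.** We do not know whether Theorem 1 holds for the original bar, $K=1$. Nor do we know whether it holds when each speaker is drawn by a fresh secret lottery. In that case values are lotteries, and Lemma 1 no longer applies. It would also be interesting to know whether the outcome lies in the top cycle when there is no Condorcet winner.

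## A Proofs of Theorems and Lemmata

The probability bounds are trivial when $\eta\ge1$, so assume $\eta<1$. Since $\delta^2n/(32\Lambda^4)=\varepsilon^2n/128$, this gives $\varepsilon^2n\ge1024$. Together with $\varepsilon\le1/\Lambda^2$, it follows that
$$4\sqrt n\le\varepsilon n/8,\qquad \varepsilon n\ge4,\qquad n\ge\Lambda^2. \tag{3}$$

### Proof of Lemma 1

The argument applies both to Protocol 1 and to repeated roll calls. We walk down from the root, keeping the value outside $G$. Suppose that the current node has value $a\notin G$ and mover $i$.

If $i\in B_a$, go to a child with value $a$. For a scripted mover, this is the prescribed child.

If $i\notin B_a$, mark the turn as steered, and go to the child in which her ballot is $c$. (In Protocol 1 she passes if it is $c$ already.) She is farsighted, so she ranks the value of this child no higher than $a$. She ranks $a$ below every member of $G$. Hence the new value is not in $G$.

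This proves parts 1 and 2. For part 3, note that the value of a node is always a current possible winner or $\psi$. So at each of the given turns the value lies in $A\cup\{\psi\}$. The set $A$ is non-empty, because play continues only while there are at least two possible winners.

Along a stretch of unsteered turns the value is a constant $a$, and all the movers lie in $B_a$. If $a=\psi$, then by (1) they lie in $B_{a'}$ for any $a'\in A$. Deleting the seats of the steered turns therefore meets the requirement in the definition of $Z(I,A)$. ∎

### Proof of Lemma 2

Fix $I$ and $A$. Let $L=\lceil\log_2|A|\rceil$ and $p=\frac12-\delta$. The definition of $Z$ makes sense for any finite sequence of voters, and has two elementary properties.

- Changing one entry changes $Z$ by at most 1, because that entry can be deleted.
- The value of $Z$ on a sequence is at least the sum of its values on disjoint consecutive blocks.

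**Step 1: independent voters.** Take an infinite sequence of independent uniformly random voters. Let $R$ be the length of its longest prefix that is contained in a single $B_a$ with $a\in A$. By (1), $\Pr[R\ge h]\le\min\{1,2^Lp^h\}$. Hence
$$\mu:=\mathbb E[R+1]\ \le\ 1+L+\frac{2^Lp^{L+1}}{1-p}\ \le\ 1+L+2p\ =\ \lambda(|A|)-2\delta .$$
As $\lambda(|A|)\le\Lambda$, this gives
$$\frac1\mu\ \ge\ \frac1{\lambda(|A|)}+\varepsilon. \tag{4}$$

Cut off the first $R+1$ entries, and repeat on the rest of the sequence. Since $R+1$ is a stopping time, the resulting segments have independent, identically distributed lengths with mean $\mu$. No segment is contained in a single $B_a$, so each needs a deletion.

Let $\ell=\lfloor\sqrt n\rfloor$, and let $S$ be the number of segments completed within the first $\ell$ entries. The first $S+1$ segments have total length more than $\ell$. Wald's identity gives $\mu\,\mathbb E[S+1]\ge\ell$. So the expected value of $Z$ on $\ell$ independent voters is at least $\ell/\mu-1$.

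**Step 2: the mean for a random seating.** Go through $\ell$ independent voters in order. Whenever an entry has already appeared in the output, replace it by a uniformly random voter who has not. The result is a uniform sample without replacement. The expected number of replacements is $\sum_{h<\ell}h/n\le\frac12$. Thus on $\ell$ consecutive seats of a random seating, $Z$ has mean at least $\ell/\mu-\frac32$.

The arc $I$ contains $\lfloor|I|/\ell\rfloor\le2\sqrt n$ disjoint blocks of $\ell$ seats, which cover at least $|I|-\sqrt n$ seats. Using $\mu\ge1$ and (3),
$$\mathbb E\,Z(I,A)\ \ge\ \frac{|I|}\mu-4\sqrt n\ \ge\ \frac{|I|}\mu-\frac{\varepsilon n}8. \tag{5}$$

**Step 3: concentration.** We use the standard martingale argument for permutations (see McDiarmid, 1989). Reveal the seats one at a time. Given the seats revealed so far, the completions for any two choices of the next occupant correspond by exchanging two voters. An exchange alters $Z(I,A)$ by at most 2. So each increment of the Doob martingale lies, conditionally, in an interval of length 2. The Azuma–Hoeffding inequality gives
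$$\Pr\big[Z(I,A)\le\mathbb E\,Z(I,A)-z\big]\le e^{-z^2/(2n)}\qquad(z>0).$$
Take $z=\varepsilon n/8$. By (4) and (5), inequality (2) fails with probability at most $e^{-\varepsilon^2n/128}$.

There are $n^2$ non-empty arcs, and at most $1+\sum_{i=1}^{6\Lambda}\binom{m-1}i\le m^{6\Lambda}$ relevant sets $A$. A union bound completes the proof. ∎

### Proof of Theorem 1

By Lemma 2, it is enough to treat a mixed seating. Being mixed does not depend on the quota, the bar, the initial ballots or the scripts.

Suppose that the equilibrium outcome is not in $G$, and take the play from Lemma 1. By part 3 of that lemma and (2), any $h\le n$ consecutive turns include at least
$$h(\rho+\varepsilon)-\varepsilon n/4 \tag{6}$$
steered turns, for each of the following *rates* $\rho$:

- $\rho=1/\Lambda$, and hence also $\rho=0$, with no further condition;
- $\rho=1/(L+2)$, if at most $2^L$ rivals are possible winners during these turns, where $L\ge0$ is an integer with $2^L\le6\Lambda$.

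We show by induction that $c\in W_u$ for every tick $u$ that is played. The play then ends with outcome $c$, which contradicts part 1 of Lemma 1.

Let tick $u$ be played, with $c\in W_{u-1}$. If $u<n$, then $\beta(u)=0$ and there is nothing to prove. Let $u\ge n$, and put
$$j=\beta(u-1),\qquad x=\frac{j-1}n .$$
At least two candidates cleared the bar $j$, so $j\le n/2$ and $x<\frac12$.

Every tick contains a turn, so at least $n$ turns have been taken by the end of tick $u$. The last $n$ of them are the most recent turns of the $n$ voters. Each steered one therefore contributes a current ballot for $c$. We have $\beta(u)\le j+1=xn+2$. By (3), it suffices to prove the following.

**Claim.** *At least $xn+\varepsilon n/2$ of the last $n$ turns are steered.*

If $x\le1/\Lambda$, this follows from (6) with $\rho=1/\Lambda$. So assume $x>1/\Lambda$. Then $j\ge2$, and we put $K=K_j\ge12$.

**Recent turns have few rivals.** Number the last $n$ turns backwards as $d=0,\dots,n-1$. Turn $d$ belongs to tick $u-d$ or a later one. So the possible winners at that turn lie in $W_{u-1-d}$, and they include $c$.

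Each of the levels $1,\dots,j$ is held for at least $K$ ticks, because $K_i$ is non-increasing in $i$. If $\beta(u-1-d)=j-i$ with $i\ge1$, then $i-1$ such levels lie strictly in between, and so $d>(i-1)K$. In all cases,
$$\beta(u-1-d)\ >\ j-1-\frac dK\ =\ n\Big(x-\frac d{Kn}\Big).$$
Put $y_L=1/(2^L+2)$. At most $2^L+1$ candidates can each have more than $y_Ln$ votes. Consequently,
$$x-\frac d{Kn}\ge y_L\quad\Longrightarrow\quad\text{at most $2^L$ rivals are possible winners at turn $d$.} \tag{7}$$

**Splitting the last $n$ turns.** We shall choose $L$ with $y_L\le x$ and $2^L\le6\Lambda$. Let $g$ be the number of the last $n$ turns that satisfy the hypothesis of (7). These are the most recent ones, and
$$g\ge\min\{n,\ Kn(x-y_L)\}.$$
Apply (6) to them with the rate $\rho=1/(L+2)$. Apply it to the other $n-g$ turns with a valid rate $\rho'\le\rho$, also chosen below. The number of steered turns is then at least
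$$g\rho+(n-g)\rho'+\varepsilon n/2 .$$
Considering $g=n$ and $g<n$ separately, we see that the Claim follows from the two inequalities
$$\rho\ge x,\qquad \rho'+K(x-y_L)(\rho-\rho')\ge x. \tag{8}$$

**Case $x>1/6$.** Choose $L\in\{0,1,2,3\}$ with $\frac1{L+3}<x\le\frac1{L+2}$. Then $\rho\ge x\ge y_L$. The third and fourth columns of the table below show that $x-\frac1{12}\ge y_{L+1}$. By (7), all $n$ turns have at most $2^{L+1}\le16\le6\Lambda$ rivals. So $\rho'=1/(L+3)$ is a valid rate.

| $L$ | Range of $x$ | $\frac1{L+3}-\frac1{12}$ | $y_{L+1}$ | $\rho'+12(x-y_L)(\rho-\rho')$ |
|---|---|---|---|---|
| 0 | $(\frac13,\frac12]$ | $\frac14$ | $\frac14$ | $2x-\frac13$ |
| 1 | $(\frac14,\frac13]$ | $\frac16$ | $\frac16$ | $x$ |
| 2 | $(\frac15,\frac14]$ | $\frac7{60}$ | $\frac1{10}$ | $\frac35x+\frac1{10}$ |
| 3 | $(\frac16,\frac15]$ | $\frac1{12}$ | $\frac1{18}$ | $\frac25x+\frac{19}{150}$ |

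In each row, the last entry is at least $x$ throughout the stated range. Since $K\ge12$, (8) holds.

**Case $1/\Lambda<x\le1/6$.** Take $\rho'=0$, and let $L$ be the least integer with $y_L<x/2$. Then $2^L+2>12$, so $L\ge4$. By minimality,
$$2^{L-2}+1\ \le\ \frac1x\ <\ \Lambda .$$
In particular, $2^L<4\Lambda$.

The inequality $\rho\ge x$ holds for $L=4$ because $x\le\frac16$. For $L\ge5$ it holds because $L+2\le2^{L-2}+1\le1/x$.

For the second inequality, (3) gives
$$\frac1x-\frac nj=\frac n{j(j-1)}<\frac1{x^2n}<\frac{\Lambda^2}n\le1 .$$
Hence $2^{L-2}\le\frac1x-1<\min\{\Lambda,n/j\}$. Definition 3 now gives $K\ge2(L-1)+6=2(L+2)$. Therefore
$$K(x-y_L)\rho\ \ge\ 2(L+2)\cdot\frac x2\cdot\frac1{L+2}\ =\ x .$$
This proves (8), the Claim and the theorem. ∎

### Proof of Corollary 1

In part 1, scores are integers, so the rule is the bar $\max\{0,\sigma-\lfloor t/K\rfloor\}$. This bar is zero for $u\le\tau-K\sigma$, and hence for $u<n$. It takes each positive level exactly $K$ times, and $K\ge K_j$ for all $j$. So it is gentle.

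For part 2, let $\kappa(z)=\max\{12,2\lceil\log_2(1/z)\rceil+6\}$. Hold each level $j$ with $1\le j\le n/2$ for $\kappa(j/n)\ge K_j$ ticks. Since $\kappa$ is non-increasing, these levels take at most
$$n\int_0^{1/2}\kappa(z)\,dz=n\Big(12\cdot\frac38+\sum_{i\ge4}(2i+6)2^{-i}\Big)=\frac{13}2\,n$$
ticks. From level $\lfloor n/2\rfloor+1$, raise the bar by one per tick. It reaches $\sigma$ in fewer than $n/2$ further ticks. If $\tau\ge8n$, at least $n$ ticks are left over, and we spend them at level 0. This bar is gentle for every $m$. ∎

### Proof of Theorem 2

Take a mixed seating. Suppose that the equilibrium outcome is not in $G$, and take the play from Lemma 1. Assume that round $j$ is played and that $c$ is a possible winner at its start. Let $A$ be the set of remaining rivals.

For $j=1$, $A$ is the set of all $L_0$ rivals. For $j\ge2$, we have $1\le|A|\le L_{j-1}\le\Lambda$. In both cases (2) applies, and $\lambda(|A|)\le L_j+2$. So the number of steered turns in round $j$ is at least
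$$\frac n{L_j+2}+\frac{3\varepsilon n}4\ >\ \frac n{L_j+2},$$
and $c$ is retained. By induction, the play ends with outcome $c$. This contradicts part 1 of Lemma 1. ∎

### Proof of Theorem 3

The value of a node depends only on the mover's ranking and the values of the children. So the game has the same values as one with $n=Nw$ voters, in which each member is replaced by $w$ copies of herself.

A Condorcet winner is preferred to each other outcome by at least $(N+1)/2$ members. Among the copies he is therefore $\delta$-dominant for $\delta=1/(2N)$.

Seat the copies uniformly at random. By Theorem 1, the probability that the conclusion fails for at least one of the at most $(m!)^N$ profiles is at most
$$(m!)^N(Nw)^2m^{6\Lambda}\exp\Big(8-\frac{w}{128N\Lambda^4}\Big).$$
This is less than 1 for $w=DN^2m\Lambda^5$, where $D$ is a sufficiently large absolute constant. Hence some seating works for all profiles. ∎
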